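# A Moment for Every Subpopulation: Minimax Regret over Exponentially Many Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictor that minimizes its worst-case loss over a family of distributions can be dominated by whichever distribution is noisiest. Minimizing the worst-case regret, or equivalently the adversarial moment violation of Hastings et al. (2024), removes this defect. For families of reweightings, however, existing algorithms enumerate the distributions. This rules out standard choices such as a $\chi^2$ ball or all subpopulations of a given size. We show that for least squares the problem has a computational threshold at the $\chi^2$ divergence. For a Rényi ball of any order $q\ge2$ and any radius around a data set, we give a polynomial-time algorithm whose worst-case regret is within a universal constant of optimal. This covers the family of all subpopulations of a given size, for which it is NP-hard even to estimate the optimal value within any constant. For every order $1<q<2$, the bipartite planted clique conjecture implies that every efficient algorithm loses a factor polynomial in the dimension. Our algorithm minimizes a convex surrogate that lies between the multiaccuracy error and a constant times the square root of the regret.

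## 1 Introduction

A model that is accurate on average may be poor on parts of the population. Distributionally robust optimization (DRO) responds by minimizing the largest loss over a family $\mathcal D$ of distributions. That loss includes label noise, which no model can remove. Agarwal and Zhang (2022) therefore proposed to minimize the largest *regret*. Hastings et al. (2024) observed that for the square loss this is a distance to the conditional mean $h_0$, and that it can be written as an adversarial moment violation. For a linear class $\mathcal H$,

$$
\begin{aligned}
\mathrm{Reg}(h)&=\sup_{D\in\mathcal D}\Big[\|h-h_0\|^2_{L^2(D)}-\min_{h'\in\mathcal H}\|h'-h_0\|^2_{L^2(D)}\Big]\\
&=\sup_{D\in\mathcal D}\ \sup_{f\in\mathcal H}\ \mathbb E_D\big[2(Y-h(X))f(X)-f(X)^2\big].
\end{aligned}
$$

Agarwal and Zhang solve one regression for each member of $\mathcal D$, and they asked for methods that scale to large families. Hastings et al. obtain substantial empirical savings, but their algorithms still visit every distribution in every iteration.

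The families that are most common in DRO cannot be listed at all. When the vulnerable groups are unknown, one protects every subpopulation of mass $\alpha$, or every distribution in a divergence ball. Worst-case loss remains tractable over these families because it is linear in $D$. Regret is convex in $D$, so even its evaluation is a convex *maximization* problem.

We ask whether worst-case regret can nevertheless be minimized efficiently. We study the balls of Rényi divergence of order $q$ and radius $\log\rho$, also known as Cressie–Read balls. Order $1$ is KL, order $2$ is $\chi^2$, and order $\infty$ gives all subpopulations of mass at least $1/\rho$. For $M$ data points in $\mathbb R^d$, we obtain the following approximation factors.

| Order | Achievable in polynomial time | Not achievable |
|---|---|---|
| $0<q<1$ | $O_{q,\rho}(1)$ | |
| $q=1$ | $O_\rho(\log M)$ | |
| $1<q<2$ | | $d^{\,c}$ for $c<\frac{2-q}{8q}$, under bipartite planted clique |
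| $2\le q\le\infty$ | a universal constant, for every $\rho$ | $1.1$ at $q=\infty$, unless P = NP |

Our starting point is the relation, pointed out by Hastings et al., between the moment violation and multiaccuracy, which is what remains when the term $f(X)^2$ is dropped. We show that a model whose multiaccuracy error is small enough is close to the minimax regret solution. It therefore suffices to minimize any function that lies between the multiaccuracy error and $O(\sqrt{\mathrm{Reg}})$. We construct such a function by letting the adversary play a Gaussian test function.

### Our Contributions

1. A reduction from minimax regret to multiaccuracy, and two convex surrogates for it (Section 2).
2. A finite sample bound for the $\chi^2$ ball over groups that does not need $d$ samples from any one group (Section 3).
3. Polynomial-time algorithms for every $q\ge2$. The factor is a universal constant for reweightings of data points. For mixtures of arbitrary groups it depends only on the radius (Section 4).
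4. Lower bounds showing that the restriction $q\ge2$ cannot be relaxed to any order in $(1,2)$, that the constant cannot be brought down to $1$, and that groups require a polynomial dependence on the radius (Section 5).

### 1.1 Related Work

**Distributionally Robust Optimization.** Sagawa et al. (2020) minimize the worst loss over a list of groups, and Manoj and Patel (2026) give fast algorithms for its least squares version. Hashimoto et al. (2018) and Duchi and Namkoong (2021) use $\chi^2$ and Cressie–Read balls to protect unknown groups. One of our surrogates is modeled on the dual formula for these balls (Shapiro, 2017).

**Minimax Regret.** Mo et al. (2024) and Yu et al. (2024) also treat explicitly listed groups. Agarwal and Zhang (2022) write the regret over the order-$\infty$ ball in dual form, but a nonconcave maximization over the comparator remains. For Wasserstein balls, Fiechtner and Blanchet (2025) prove that evaluating regret is NP-hard for max-affine losses and give relaxations with additive error. Nietert and Kuhn (2026) give an exact convex reformulation for least squares over 2-Wasserstein balls. In combinatorial optimization, Kasperski and Zieliński (2006) approximate minimax regret over a box by optimizing at its midpoint. The analogous rule fails here (Remark 2.7). We know of no earlier constant-factor algorithm or hardness of approximation result for minimax regret regression over divergence balls.

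**Multiaccuracy and Minimum Distance Estimation.** Multiaccuracy is due to Hébert-Johnson et al. (2018) and Kim et al. (2019). Our use of it follows the minimum distance principle of Yatracos (1985).

**Semidefinite Rounding and Hardness.** Gaussian rounding with loss $\sqrt{\pi/2}$ comes from the little Grothendieck inequality and Nesterov (1998). Zhou and Chen (2025) use it to approximate the inner problem of a worst-case least squares loss. Our inner problem has no such approximation. The threshold at $q=2$ parallels the one for $2\to p$ operator norms (Barak et al., 2012). Hardness of a value does not imply hardness of finding a good model, so we use a planted instance, in the tradition of Berthet and Rigollet (2013).

## 2 Low Regret via Worst-Case Multiaccuracy

Let $D_1,\dots,D_M$ be groups, that is, distributions on $\mathbb R^d\times\mathbb R$ with finite second moments. For $h_\beta(x)=\beta^\top x$, put

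$$\Sigma_j=\mathbb E_{D_j}[XX^\top],\qquad b_j(\beta)=\mathbb E_{D_j}[(Y-\beta^\top X)X].$$

For quantities indexed by $j\in[M]$ we write $\langle g\rangle=\frac1M\sum_jg_j$ and $\|g\|_q=\langle|g|^q\rangle^{1/q}$, and operations act on each $j$ separately. A norm without a subscript is Euclidean or spectral. After restricting to a subspace, we may assume that $\langle\Sigma\rangle$ is invertible.

Fix $q\in(1,\infty]$ and $\rho>1$, and let $1/p+1/q=1$. The family $\mathcal D$ consists of the mixtures $D_w=\langle wD\rangle$ with

$$w\in W:=\{w\ge0:\ \langle w\rangle=1,\ \|w\|_q\le\rho\}.$$

Let $\beta_*$ minimize $\mathrm{Reg}(\beta):=\mathrm{Reg}(h_\beta)$, and put $\mathrm{OPT}=\mathrm{Reg}(\beta_*)$. We call $\beta$ a *$K$-approximate solution* if $\mathrm{Reg}(\beta)\le K\cdot\mathrm{OPT}$.

In a *point instance*, each $D_j$ has a single covariate value $x_j$, with mean label $y_j$. Reweighting a data set is of this form. Then $\Sigma_j=x_jx_j^\top$ and $b_j=r_jx_j$, where $r_j=y_j-\beta^\top x_j$.

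Optimizing over the scale of $f$ in the moment violation gives

$$\sqrt{\mathrm{Reg}(\beta)}=\sup\big\{\langle w\,b(\beta)^\top f\rangle:\ w\in W,\ \langle w\,f^\top\Sigma f\rangle\le1\big\}.\tag{1}$$

Hence, for every $u$ in the convex cone $\mathcal C=\{u\ge0:\|u\|_q\le\rho\langle u\rangle\}$ and every $f\in\mathbb R^d$,

$$|\langle u\,b(\beta)^\top f\rangle|\le\sqrt{\mathrm{Reg}(\beta)\,\langle u\rangle\,\langle u\,f^\top\Sigma f\rangle}.\tag{2}$$

**Definition 2.1 (Worst-Case Multiaccuracy Error).** For a compact set $U\subseteq\mathcal C$ that contains the all-ones vector $1$, let

$$\|f\|_U^2=\max_{u\in U}\langle u\,f^\top\Sigma f\rangle,\qquad \mathrm{MA}_U(\beta)=\max_{u\in U,\ \|f\|_U\le1}\langle u\,b(\beta)^\top f\rangle .$$

The regret on $D_w$ is the squared $L^2(D_w)$ distance to the best linear model for $D_w$. The triangle inequality therefore gives

$$\sqrt{\mathrm{Reg}(\beta)}-\sqrt{\mathrm{Reg}(\beta')}\le\|\beta-\beta'\|_W\le\sqrt{\mathrm{Reg}(\beta)}+\sqrt{\mathrm{Reg}(\beta')}.\tag{3}$$

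**Lemma 2.2 (Multiaccuracy Suffices).** *Suppose that $\langle u\rangle\le a$ for all $u\in U$, and that each $w\in W$ satisfies $w\le Ru$ for some $u\in U$. Then for every $\beta$,*

$$\sqrt{\mathrm{Reg}(\beta)}\le(1+\sqrt{aR})\sqrt{\mathrm{OPT}}+\sqrt R\,\mathrm{MA}_U(\beta).$$

*Proof.* Let $\Delta=\beta-\beta_*$, so that $\Sigma_j\Delta=b_j(\beta_*)-b_j(\beta)$. Let $u\in U$ attain $\|\Delta\|_U$. By (2),

$$\|\Delta\|_U^2=\langle u\,b(\beta_*)^\top\Delta\rangle+\langle u\,b(\beta)^\top(-\Delta)\rangle\le\big(\sqrt{a\,\mathrm{OPT}}+\mathrm{MA}_U(\beta)\big)\|\Delta\|_U .$$

Now use $\|\Delta\|_W\le\sqrt R\,\|\Delta\|_U$ and (3). ∎

We next replace the test function by a Gaussian one. The adversary draws $f$ and then upweights the groups on which its moment has a given sign.

**Lemma 2.3 (Gaussian Adversary).** *Let $u,v\ge0$ be such that $u+v1_J\in\mathcal C$ for every $J\subseteq[M]$. Then for every $Q\succeq0$, with $b=b(\beta)$,*

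$$\big\langle v\sqrt{b^\top Qb}\big\rangle\le\sqrt{\tfrac\pi2\,\mathrm{Reg}(\beta)\,\langle2u+v\rangle\,\langle(2u+v)\operatorname{tr}(\Sigma Q)\rangle}.$$

*Proof.* Fix $f$ and let $J=\{j:b_j^\top f>0\}$. Then

$$\langle v|b^\top f|\rangle=\langle(u+v1_J)\,b^\top f\rangle-\langle(u+v1_{J^c})\,b^\top f\rangle .$$

Applying (2) to each term and then Cauchy–Schwarz bounds the right side by

$$\sqrt{\mathrm{Reg}(\beta)\,\langle2u+v\rangle\,\langle(2u+v)f^\top\Sigma f\rangle}.$$

Take expectations over $f\sim N(0,Q)$. On the left use $\mathbb E|b_j^\top f|=\sqrt{(2/\pi)\,b_j^\top Qb_j}$, and on the right use Jensen's inequality. ∎

The covariances available to the adversary will be

$$\mathcal Q_U=\{Q\succeq0:\ \langle u\operatorname{tr}(\Sigma Q)\rangle\le1\text{ for all }u\in U\}.$$

**A surrogate for groups.** Let $\psi(v)=(1+v)^q-1-qv$, and define

$$V=\{v\ge0:\ \|v\|_2\le1,\ \langle\psi(v)\rangle\le\rho^q-1\},\qquad U=1+V.$$

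For $q=\infty$, replace the last constraint by $v\le\rho-1$. With $b=b(\beta)$, put

$$G(\beta)=\max_{Q\in\mathcal Q_U,\ v\in V}\ \sqrt{\langle b\rangle^\top Q\langle b\rangle}+\big\langle v\sqrt{b^\top Qb}\big\rangle .$$

**Lemma 2.4 (Sandwich for Groups).** *For $q\ge2$, this $U$ satisfies the hypotheses of Lemma 2.2 with $a=2$ and $R=\rho^{p/2}$. Moreover,*

$$\mathrm{MA}_U(\beta)\le G(\beta)\le4.07\sqrt{\mathrm{Reg}(\beta)}.$$

**A surrogate for points.** For point instances we can remove the dependence on $\rho$. Let $s_j(Q)=\sqrt{x_j^\top Qx_j}$ be the standard deviation of the adversary at $x_j$, and put

$$P(\beta)=\min_{\tau\ge0}\ \max_{Q\in\mathcal Q_W}\ \tau+\rho\,\big\|(|r(\beta)|-\tau)_+\,s(Q)\big\|_p .$$

This resembles the usual dual form of a worst-case loss. The difference is that a large residual counts only to the extent that a test function can reach it.

**Lemma 2.5 (Sandwich for Points).** *For a point instance with $2\le\rho\le M^{1/p}$,*

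$$\mathrm{MA}_W(\beta)\le P(\beta)\le32.9\sqrt{\mathrm{Reg}(\beta)}.$$

The upper bound is the delicate one. The norm in $P$ sums over all points, whereas one subpopulation may contain only a small fraction of them. We show that $s(Q)$ must decay geometrically across the points with large residuals, since otherwise a rescaled Gaussian adversary would expose large regret. Both lemmas are proved in Appendix A.

**Theorem 2.6 (Approximation Guarantee).** *Let $q\ge2$.*

1. *If $G(\hat\beta)\le G(\beta_*)+0.01\sqrt{\mathrm{OPT}}$, then $\mathrm{Reg}(\hat\beta)\le43\rho^{p/2}\,\mathrm{OPT}$.*
2. *In the setting of Lemma 2.5, if $P(\hat\beta)\le P(\beta_*)+0.01\sqrt{\mathrm{OPT}}$, then $\mathrm{Reg}(\hat\beta)\le35^2\,\mathrm{OPT}$.*

*Proof.* Combine Lemma 2.2 with the two sandwiches. For the first claim, $(1+\sqrt{2R}+4.08\sqrt R)^2\le43R$. For the second, take $U=W$ and $a=R=1$. ∎

**Remark 2.7 (The Usual Estimators Fail).** Both examples have $d=1$.

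* *Least squares.* Take one point $(\sqrt M,\sqrt M)$ and $M-1$ points $(1,0)$, with $\rho\le M^{1/p}$. The model $\beta=1$ shows that $\mathrm{OPT}\le1$. Least squares returns $\beta\le2/3$. The ball can put mass $(\rho-1)M^{-1/p}$ on the first point, so this model has regret at least $(\rho-1)M^{1/q}/9-1$.
* *DRO.* Let $q=\infty$, $\rho=2$ and $M=2k$. Take $k-1$ points $(0,2)$, $k$ points $(1,0)$ and one point $(1,1)$. The worst-case loss is minimized at $\beta=1/2$, which has regret at least $1/4$. The model $\beta=0$ has regret at most $1/k$.

## 3 Finite Sample Analysis

The surrogate $G$ uses one adversary for all groups, so it does not have to fit any group separately. We quantify this for the $\chi^2$ ball in a fixed design. The covariate of $D_j$ is uniform on $n$ known points $x_{j1},\dots,x_{jn}$, and we observe $Y_{ji}=h_0(x_{ji})+e_{ji}$. The errors are independent, centered and $\sigma$-sub-Gaussian, with otherwise arbitrary laws.

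**Theorem 3.1 (Finite Samples, $\chi^2$ Ball).** *Let $q=2$, and let $\hat\beta$ minimize $G$ computed from the observed labels. For a universal constant $C$,*

$$\mathbb E\,\mathrm{Reg}(\hat\beta)\le C\rho\left[\mathrm{OPT}+\frac{\sigma^2}{n}\left(1+\frac{d\log(2d)\log(2M)}{\sqrt M}\right)\right].$$

*The same bound holds for $\mathbb E\sup_{D\in\mathcal D}\|h_{\hat\beta}-h_0\|^2_{L^2(D)}$, with $\mathrm{OPT}$ replaced by $\min_\beta\sup_{D\in\mathcal D}\|h_\beta-h_0\|^2_{L^2(D)}$.*

The proof is in Appendix B. The linear rate of Hastings et al., who protect each group individually, is of order $d/n$. For a $\chi^2$ ball of fixed radius, additional groups reduce the cost of the dimension.

## 4 Efficient Computation

The input consists of $\rho$ and either the points $(x_j,y_j)$ or the moments $(\Sigma_j,b_j(0))$, all rational. The order $q$ is a fixed rational number or $\infty$.

### 4.1 Orders at Least Two

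**Theorem 4.1 (Main Algorithm).** *For every $q\in[2,\infty]$, there are deterministic polynomial-time algorithms that return, for every $\rho>1$,*

1. *a $1225$-approximate solution for point instances;*
2. *a $43\rho^{p/2}$-approximate solution for arbitrary groups.*

For $q\ge2$, the maximization in $P$ is concave in $Q$, and the maximization in $G$ is concave in $(Q,v^2)$. Both surrogates are convex in $\beta$. Appendix C gives the details.

**Remark 4.2 (One Semidefinite Program).** For $q=2$ and $\rho=\sqrt2$, conic duality shows that $G(\beta)^2$ is between $\frac12$ and $4$ times

$$\min\big\{\|u\|_2:\ u\ge0,\ \langle b(\beta)b(\beta)^\top\rangle\preceq\langle u\Sigma\rangle\big\}.$$

Since $b$ is affine in $\beta$, a Schur complement turns the joint minimization over $(\beta,u)$ into a single semidefinite program.

**Remark 4.3 (Kernels).** Part 2 uses only that the group losses are nonnegative convex quadratics. By the representer theorem, it also covers regret with respect to a ridge-penalized loss in a reproducing kernel Hilbert space, for empirical groups.

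### 4.2 Orders at Most One

For $0<q<1$, the Rényi constraint is $\langle w^q\rangle\ge\rho^{q-1}$. For $q=1$, it is $\langle w\log w\rangle\le\log\rho$. These balls are easy for a different reason: they can put substantial mass on a single group.

**Proposition 4.4.** *For fixed $\rho>1$ and arbitrary groups, one can find in polynomial time an $O_{q,\rho}(1)$-approximate solution if $0<q<1$, and an $O_\rho(\log M)$-approximate solution if $q=1$.*

## 5 Limits of Efficient Computation

### 5.1 Orders Between One and Two

We use a special case of the bipartite planted clique conjecture (Brennan and Bresler, 2020, Conjecture 2.3).

**Assumption 5.1 (Bipartite Planted Clique).** Fix $\eta\in(0,1/2)$. Let $d\le m\le\mathrm{poly}(d)$, $k=\lfloor m^{1/2-\eta}\rfloor$ and $\ell=\lfloor d^{1/2-\eta}\rfloor$. No randomized polynomial-time test distinguishes the following two distributions with error tending to zero:

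* $Z$ is uniform in $\{\pm1\}^{m\times d}$;
* $Z$ is drawn uniformly, and then a uniformly random $k\times\ell$ submatrix is set to $+1$.

**Theorem 5.2 (Hardness Below $\chi^2$).** *Under Assumption 5.1, no randomized polynomial-time algorithm finds either of the following with probability $2/3$.*

1. *A $d^{\,c}$-approximate solution for point instances, for any fixed $q\in(1,2)$, $\rho>1$ and $0<c<\frac{2-q}{8q}$.*
2. *A $\rho^{\,c}$-approximate solution for arbitrary groups with $q=\infty$, for any fixed $0<c<\frac14$.*

Under this assumption, then, a Rényi ball of order $q>1$ admits an efficient constant-factor algorithm if and only if $q\ge2$. Minimizing the worst-case loss is a tractable convex program at every order.

### 5.2 All Subpopulations of a Given Size

**Theorem 5.3 (NP-Hardness).** *For point instances with $q=\infty$ and $\rho$ part of the input, it is NP-hard*

1. *to estimate $\mathrm{OPT}$, or $\mathrm{Reg}(0)$, within any factor polynomial in $M$ and $d$;*
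2. *to find a $1.1$-approximate solution.*

Part 1 rules out an efficient adversary that approximately best responds in the moment game. It is consistent with Theorem 4.1 because our surrogates can be much smaller than $\sqrt{\mathrm{Reg}}$. Both hardness theorems are proved in Appendix D.

### 5.3 Discussion

Our constants are large and unoptimized, and our algorithms rely on linearity of the class. We do not know whether KL balls admit a constant factor. For groups with $q=\infty$, the best exponent of $\rho$ lies between $1/4$ and $1/2$ under Assumption 5.1. It would also be desirable to base Theorem 5.2 on a worst-case assumption.

## 6 Broader Impact

Our results let a practitioner control regret on subpopulations that were not named in advance. The choice of family still matters. Reweightings of raw data points may depend on the labels, and so they can select on noise. When this is unwanted, the ball should be placed over groups, as in Section 3.

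## A Proofs from Section 2

Throughout this appendix, $t=\sqrt{\mathrm{Reg}(\beta)}$.

### A.1 Lemma 2.4

**Properties of $U$.** Let $q<\infty$. The function $\psi$ is convex and nonnegative on $[-1,\infty)$, and increasing on $[0,\infty)$. Thus $V$ is convex, and $0\le v'\le v\in V$ implies $v'\in V$. For $v\in V$ we have $\langle1+v\rangle\le2$ and

$$\langle(1+v)^q\rangle=1+q\langle v\rangle+\langle\psi(v)\rangle\le\rho^q+q\langle v\rangle\le\rho^q(1+\langle v\rangle)^q .$$

So $U\subseteq\mathcal C$.

Now let $w\in W$. Since $q-1\ge1$, Jensen's inequality under the weights $w$ gives $\langle w^2\rangle\le\langle w^q\rangle^{1/(q-1)}\le\rho^p=R^2$. Put $v=(w-1)_+/R$. Then $\|v\|_2\le1$ and

$$\langle\psi(v)\rangle\le\langle\psi(w-1)\rangle=\langle w^q\rangle-1\le\rho^q-1 .$$

Hence $v\in V$ and $w\le R(1+v)$. For $q=\infty$, the same conclusions follow from $1+v\le\rho$ on $V$, together with $w\le\rho$ and $\langle w^2\rangle\le\rho$ on $W$.

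**Lower bound.** If $\|f\|_U\le1$, then $Q=ff^\top\in\mathcal Q_U$. For $v\in V$,

$$\langle(1+v)b^\top f\rangle\le|\langle b\rangle^\top f|+\langle v|b^\top f|\rangle\le G(\beta).$$

**Upper bound.** Let $Q\in\mathcal Q_U$ and $v\in V$. Square (2) with $u=1$ and average over $f\sim N(0,Q)$ to get $\langle b\rangle^\top Q\langle b\rangle\le t^2$. Lemma 2.3 applies with $u=1$. Here $\langle2+v\rangle\le3$ and $\langle(2+v)\operatorname{tr}(\Sigma Q)\rangle\le2$. Therefore $G(\beta)\le(1+\sqrt{3\pi})\,t\le4.07\,t$. ∎

### A.2 Lemma 2.5

**Lower bound.** Let $w\in W$ and $\|f\|_W\le1$. Then $Q=ff^\top\in\mathcal Q_W$, and $s=s(Q)=|x^\top f|$ satisfies $\langle ws\rangle\le\langle ws^2\rangle^{1/2}\le1$. For every $\tau\ge0$, Hölder's inequality gives

$$\langle w\,r\,x^\top f\rangle\le\tau\langle ws\rangle+\langle w(|r|-\tau)_+s\rangle\le\tau+\rho\|(|r|-\tau)_+s\|_p .$$

**Upper bound on one block.** Fix $Q\in\mathcal Q_W$ and write $s=s(Q)$. Let $k=\lceil(2/\rho)^pM\rceil$ and $\mu=k/M$. Since $2\le(2/\rho)^pM\le M$, we have $k\le M$ and $2\le\rho\mu^{1/p}\le3$.

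For a set $I$ of $k$ points, put

$$a(I)=\min\{1,\max_{j\in I}s_j\},\qquad u=1_I/\mu .$$

Then $\langle u\rangle=1$ and $\|u\|_q=\mu^{-1/p}\le\rho/2$. Let $v\ge0$ be supported on $I$, with $\|v\|_q\le\rho/2$. Then $\langle v\rangle\le\rho\mu^{1/p}/2\le3/2$. Every $u+v1_J$ has $q$-norm at most $\rho$ and mean at least $1$, so it lies in $\mathcal C$.

The vector $2u+v$ lies in $\mathcal C$ and is supported on $I$. These two facts give

$$\langle(2u+v)s^2\rangle\le\langle2u+v\rangle\,a(I)^2 .$$

By Lemma 2.3,

$$\langle v|r|s\rangle\le\sqrt{\pi/2}\,(2+\langle v\rangle)\,t\,a(I).$$

Maximizing over $v$, and separately choosing $v=u$, we obtain

$$\rho\,\|rs1_I\|_p\le8.78\,t\,a(I),\qquad\frac1k\sum_{j\in I}|r_j|s_j\le3.76\,t\,a(I).\tag{4}$$

**Summing the blocks.** If $t=0$, then (4) gives $rs=0$ and hence $P(\beta)=0$. Otherwise set $\tau=10t$. We use a sorting argument familiar from compressed sensing (Candès et al., 2006). Order the points with $|r_j|>\tau$ by decreasing $s_j$. Cut them into blocks $I_1,I_2,\dots$ of size $k$ and a remainder of size less than $k$. The second inequality in (4) gives

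$$a(I_{i+1})\le\min_{j\in I_i}s_j\le0.376\,a(I_i).$$

So $\sum_ia(I_i)\le1/0.624$. The remainder is contained in some set of size $k$. The first inequality in (4) and the triangle inequality now yield

$$\tau+\rho\|(|r|-\tau)_+s\|_p\le10t+8.78\,t\Big(1+\frac1{0.624}\Big)\le32.9\,t .$$

Since $\tau$ does not depend on $Q$, this proves the lemma. ∎

## B Proofs from Section 3

For $q=2$ we have $R=\rho$ and $V=\{v\ge0:\|v\|_2\le\nu\}$, where $\nu=\min\{1,\sqrt{\rho^2-1}\}$. Write $G(\beta)=N(b(\beta))$. The function $N$ is a seminorm on $(\mathbb R^d)^M$ that does not depend on the labels.

The observed moments are $b_j(\beta)+\xi_j$, with $\xi_j=\frac1n\sum_ie_{ji}x_{ji}$. Optimality of $\hat\beta$ gives $G(\hat\beta)\le G(\beta_*)+2N(\xi)$. By Lemmas 2.2 and 2.4,

$$\mathrm{Reg}(\hat\beta)\lesssim\rho\,\big(\mathrm{OPT}+N(\xi)^2\big).$$

To bound $N(\xi)$ we use an optimal design (Kiefer and Wolfowitz, 1960). Let $A=\langle u\Sigma\rangle$ have the largest determinant among $u\in U$, and put $d_j=\operatorname{tr}(A^{-1}\Sigma_j)$. First-order optimality gives $\frac1M\sum_ju'_jd_j\le d$ for every $u'\in U$. Choosing $u'=1+\nu\sqrt M\,1_{\{j\}}$ shows that $\nu d_j\le d\sqrt M$.

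Let $\zeta_j=A^{-1/2}\xi_j$. Every $Q\in\mathcal Q_U$ has $\operatorname{tr}(AQ)\le1$, so

$$N(\xi)\le\|\langle\zeta\rangle\|+\nu\,\|\langle\zeta\zeta^\top\rangle\|^{1/2}.$$

Since $A\succeq\langle\Sigma\rangle$, we have $\mathbb E\langle\zeta\zeta^\top\rangle\preceq(\sigma^2/n)I$ and $\mathbb E\|\langle\zeta\rangle\|^2\le\sigma^2d/(nM)$. Each $\|\zeta_j\|^2$ is a sum of squares of sub-Gaussian variables, so its sub-exponential norm is $O(\sigma^2d_j/n)$. Hence

$$\mathbb E\max_j\|\zeta_j\|^2\lesssim\frac{\sigma^2}{n}\log(2M)\max_jd_j .$$

Independent positive semidefinite $d\times d$ matrices $T_j$ satisfy (Tropp, 2016)

$$\mathbb E\Big\|\sum_jT_j\Big\|\lesssim\Big\|\sum_j\mathbb ET_j\Big\|+\log(2d)\,\mathbb E\max_j\|T_j\| .$$

Taking $T_j=\zeta_j\zeta_j^\top/M$ gives

$$\mathbb E\,N(\xi)^2\lesssim\frac{\sigma^2}n\Big(1+\frac{d\log(2d)\log(2M)}{\sqrt M}\Big),$$

which proves the first claim.

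For the second claim, the squared distance to $h_0$ on $D$ equals the regret on $D$ plus $\min_\beta\|h_\beta-h_0\|^2_{L^2(D)}$. Both this minimum and $\mathrm{OPT}$ are at most the optimal worst-case squared distance. ∎

## C Missing Details from Section 4

### C.1 Theorem 4.1

For groups we minimize $G$. For point instances there are three cases.

* If $\rho\le2$, minimizing $G$ gives a factor of at most $86$.
* If $\rho\ge M^{1/p}$, then $W$ contains every mixture. Regret is convex in $w$, so $\mathrm{Reg}$ is a maximum of $M$ explicit convex quadratics, which we minimize directly.
* Otherwise we minimize $P$.

It remains to reach the accuracy required by Theorem 2.6 in polynomial time.

**Convexity.** For fixed $Q$, the objective defining $P$ is jointly convex in $(\beta,\tau)$. Now fix $(\beta,\tau)$ and let $c=(|r|-\tau)_+$. The function

$$Q\mapsto\langle c^p(x^\top Qx)^{p/2}\rangle^{1/p}$$

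is concave because $1\le p\le2$.

The function $G$ is a seminorm of an affine function of $\beta$, so it is convex. In its inner problem, substitute $\omega=v^2$. Each term $\sqrt{\omega_j\,b_j^\top Qb_j}$ is jointly concave in $(\omega,Q)$. For $q\ge2$, the derivative $\psi'$ is convex and vanishes at $0$, so $\psi'(v)/v$ is nondecreasing. Thus $\omega\mapsto\psi(\sqrt\omega)$ is convex, and so is the feasible set of $\omega$. For $q=\infty$ this set is a polytope.

**Precision.** Below, $\mathrm{poly}$ denotes a polynomial in the input length. Let $\bar\beta$ be the pooled least squares solution, so that $\langle b(\bar\beta)\rangle=0$. If all $b_j(\bar\beta)$ vanish, then $\bar\beta$ has zero regret and we return it.

Otherwise choose $j$ with $b_j(\bar\beta)\ne0$, and let $\delta=\min\{1,\rho-1\}/M$. The weight $w=(1-\delta)1+\delta M1_{\{j\}}$ lies in $W$ and has $\langle w\,b(\bar\beta)\rangle=\delta b_j(\bar\beta)$. Hence $\mathrm{Reg}(\bar\beta)\ge2^{-\mathrm{poly}}$. Since $1\in W$, we also have

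$$(\beta_*-\bar\beta)^\top\langle\Sigma\rangle(\beta_*-\bar\beta)\le\mathrm{OPT}.$$

All weights are at most $M$, so (3) gives $\mathrm{Reg}(\bar\beta)\le(1+\sqrt M)^2\,\mathrm{OPT}$. It follows that $\mathrm{OPT}\ge2^{-\mathrm{poly}}$ and $\|\beta_*\|\le2^{\mathrm{poly}}$. It therefore suffices to minimize over $\|\beta\|,\tau\le2^{\mathrm{poly}}$ with additive error $2^{-\mathrm{poly}}$.

**Optimization.** Given a weak membership oracle for a convex body, together with inner and outer balls, the ellipsoid method optimizes a linear function over it to accuracy $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$ (Grötschel et al., 1988, Section 4.3). Within their affine hulls, all our feasible sets have explicit inner and outer balls of radii $2^{\mp\mathrm{poly}}$. All our objectives are $\frac12$-Hölder on them, with constant $2^{\mathrm{poly}}$.

We apply this result at three levels. Optimizing over $U$ or $W$ gives weak membership in $\mathcal Q_U$ or $\mathcal Q_W$. Optimizing over the truncated hypograph of the inner objective evaluates the inner maximum. Optimizing over the truncated epigraph of that maximum gives $\hat\beta$. ∎

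### C.2 Proposition 4.4

Let $w^{(j)}=(1-\delta)1+\delta M1_{\{j\}}$. For $q<1$, these weights lie in $W$ whenever $(1-\delta)^q\ge\rho^{q-1}$. For $q=1$, convexity of the divergence shows that they lie in $W$ whenever $\delta\le\min\{1,\log\rho/\log M\}$. Take a rational $\delta$ within a factor two of the largest value these conditions allow.

Let $\hat\beta$ minimize the largest regret over these $M$ mixtures, and put $\Delta=\hat\beta-\beta_*$. Both $\hat\beta$ and $\beta_*$ have regret at most $\mathrm{OPT}$ on each of them. So $\delta\,\Delta^\top\Sigma_j\Delta\le4\,\mathrm{OPT}$ for every $j$. By (3),

$$\mathrm{Reg}(\hat\beta)\le(1+2/\sqrt\delta)^2\,\mathrm{OPT}.$$

Solving to the precision of Section C.1 changes only the constant. ∎

## D Proofs from Section 5

### D.1 Preliminaries for Theorem 5.2

Constants in Sections D.1–D.3 may depend on the fixed parameters. Let $z_i$ be the rows of $Z$. In the planted case, let $S$ and $T$ be the planted rows and columns, and put $\theta=1_T/\ell$. Then $\|\theta\|^2=1/\ell$, $z_i^\top\theta=1$ for $i\in S$, and $|1-z_i^\top\theta|\le2$ for all $i$.

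An $n\times d$ matrix of independent signs has norm $O(\sqrt n+\sqrt d+y)$ with probability at least $1-2e^{-y^2}$ (Vershynin, 2018, Theorem 4.4.5). Take $y^2=3n\log m$ and a union bound over sets of rows. With probability $1-o(1)$, every set $I$ of unplanted rows satisfies

$$\sum_{i\in I}(z_i^\top f)^2\lesssim(d+|I|\log m)\|f\|^2\quad\text{for all }f.\tag{5}$$

Call $\beta$ a *witness* if $z_i^\top\beta\ge1/2$ for at least $k/2$ rows and

$$\|\beta\|^2\,(d/k+\log m)\le1/\log m .$$

This can be checked efficiently. In the unplanted case, (5) with $|I|=\lceil k/2\rceil$ shows that no witness exists for large $d$.

It therefore suffices to construct from $Z$ an instance for which, in the planted case and with probability $1-o(1)$, every $K$-approximate solution is a witness. Running the algorithm $d$ times and checking its outputs then contradicts Assumption 5.1.

### D.2 Theorem 5.2, Part 1

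Here $p>2$ and $K=d^c$. Set

$$m=\lceil d\,\ell^{p/2-1}\rceil,\qquad M=\lceil(4\rho)^p\rceil\,m,\qquad\lambda=\lceil\ell^{1/4}\rceil,\qquad\Gamma=(k\ell/d)^{1/p}.$$

Then $\Gamma=d^{(p-2)/(8p)-O(\eta)}$, and $\frac{p-2}{8p}=\frac{2-q}{8q}<\frac18$. Choose $\eta$ so small that $\Gamma/K$ and $\ell/K$ both grow polynomially in $d$.

The instance consists of the $m$ *signal points* $(z_i,1)$ and $M-m$ *anchors* $(\lambda g_i,0)$. The $g_i$ are independent standard Gaussian vectors, with coordinates rounded to multiples of $1/d$. Rounding changes $g_i^\top f$ by at most $\|f\|/\sqrt d$. We will repeatedly use Hölder's inequality in the form

$$\langle w1_I\rangle\le\rho\,(|I|/M)^{1/p}\qquad(w\in W).\tag{6}$$

**Step 1: every reweighting is well conditioned.** Let $c_0=(4\rho)^{-p}/4$. For unit $f$, the slab $\{g:|g^\top f|\le2c_0\}$ has Gaussian measure at most $0.8\,(4\rho)^{-p}$. Slabs have VC dimension $O(d)$, and $M/d$ grows polynomially. By uniform convergence, with probability $1-o(1)$, every unit $f$ has at most $(4\rho)^{-p}M$ anchors with $|g_i^\top f|\le c_0$.

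By (6), these anchors have $w$-mass at most $1/4$. So do the signal points. Therefore

$$\langle w\,(x^\top f)^2\rangle\ge\tfrac12c_0^2\lambda^2\|f\|^2\quad\text{for all }w\in W\text{ and all }f.\tag{7}$$

**Step 2: the planted model has small regret.** We use (1). Fix $w\in W$ and $f$ with $\langle w(x^\top f)^2\rangle\le1$. By (7), $\|f\|\lesssim1/\lambda$. We bound the contributions to $\langle w\,r(\theta)\,x^\top f\rangle$.

The planted rows contribute zero. By Cauchy–Schwarz and Hölder, the anchors contribute at most

$$\big(\rho\,\|r(\theta)^2\,1_{\rm anchors}\|_p\big)^{1/2}\lesssim\lambda\|\theta\|\lesssim\ell^{-1/4}.$$

This holds with probability $1-o(1)$ by the law of large numbers, since $\theta$ is independent of the anchors.

Sort the unplanted rows by decreasing $|z_i^\top f|$, and let $J=\lceil d/\ell\rceil$. By Cauchy–Schwarz and (6), the first $J$ rows contribute

$$O\big((J/M)^{1/(2p)}\big)=O(\ell^{-1/4}).$$

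By (5), the $i$-th row in this order satisfies $(z^\top f)^2\lesssim\lambda^{-2}(d/i+\log m)$. Because $p>2$,

$$\sum_{i>J}(d/i)^{p/2}\lesssim d^{p/2}J^{1-p/2}\le d\,\ell^{p/2-1}\le M .$$

By Hölder's inequality, the remaining rows therefore contribute $O(\lambda^{-1}\sqrt{\log m})$. Altogether,

$$\mathrm{OPT}\le\mathrm{Reg}(\theta)\lesssim\ell^{-1/2}\log m .$$

**Step 3: approximate solutions are witnesses.** Let $\hat\beta$ be $K$-approximate. By (3),

$$\|\hat\beta-\theta\|_W^2\lesssim K\ell^{-1/2}\log m.\tag{8}$$

Together with (7), this gives $\|\hat\beta\|^2\lesssim K\log m/\ell$. Hence

$$\|\hat\beta\|^2(d/k+\log m)\lesssim K\log m\,\big(\Gamma^{-p}+\ell^{-1}\log m\big)=d^{-\Omega(1)}.$$

Next let $\delta=(\rho-1)(k/M)^{1/p}\asymp\Gamma\ell^{-1/2}$, which tends to zero. The weight $(1-\delta)1+\delta(M/k)1_S$ has $q$-norm at most $1+\delta(M/k)^{1/p}=\rho$, so it lies in $W$. Using it in (8) gives

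$$\frac1k\sum_{i\in S}(z_i^\top\hat\beta-1)^2\lesssim\frac{K\log m}{\Gamma}=o(1).$$

Thus $\hat\beta$ is a witness. ∎

### D.3 Theorem 5.2, Part 2

Set $M=m=d^2$, $\rho=m/k\asymp d^{1+2\eta}$, $\lambda=\lceil\ell^{1/4}\rceil$ and $K=\rho^c$. Group $i$ is uniform on the point $(z_i,1)$ and the $d$ points $(\lambda e_1,0),\dots,(\lambda e_d,0)$, where $e_1,\dots,e_d$ is the standard basis. Up to a common factor, which we drop, its loss is

$$(1-z_i^\top\beta)^2+\lambda^2\|\beta\|^2 .$$

In (1) we have $\|f\|\le1/\lambda$, and

$$\langle w\,b(\theta)^\top f\rangle\le2\,\langle w\,(z^\top f)^21_{S^c}\rangle^{1/2}+\lambda\|\theta\| .$$

Since $w\le m/k$, a $w$-weighted average is at most the average of the $k$ largest entries. So (5) gives

$$\mathrm{Reg}(\theta)\lesssim(d/k+\log m)/\lambda^2+\lambda^2/\ell\lesssim d^{-1/4+3\eta}.$$

Let $\hat\beta$ be $K$-approximate, and use the weight $\rho1_S\in W$ in (3). For small enough $\eta$,

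$$\frac1k\sum_{i\in S}(z_i^\top\hat\beta-1)^2+\lambda^2\|\hat\beta-\theta\|^2\lesssim Kd^{-1/4+3\eta}=o(1).$$

In particular $\|\hat\beta\|^2\lesssim\ell^{-1/2}$, while $d/k+\log m\lesssim d^{2\eta}$. Thus $\hat\beta$ is a witness. ∎

### D.4 Theorem 5.3

Given an infeasible system of $m$ integer linear equations and $k\le m$, it is NP-hard to decide whether deleting $k$ equations makes it feasible over the reals (Amaldi and Kann, 1995). Homogenize the equations as $a_i^\top\gamma=0$, with $a_i\in\mathbb Z^n$ and the normalization $a_0^\top\gamma=1$. Here $a_0$ is the last basis vector.

Put $F_I(\gamma)=\sum_{i\in I}(a_i^\top\gamma)^2$ and $\kappa=(1+\sum_{i\ge1}\|a_i\|^2)^n$. If the subsystem $I$ is infeasible, then $a_0$ lies in the span of its vectors. The nonzero eigenvalues of the integer matrix $\sum_{i\in I}a_ia_i^\top$ have product at least $1$, so each is at least $1/\kappa$. Hence

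$$(a_0^\top\gamma)^2\le\kappa F_I(\gamma)\quad\text{for every infeasible }I.\tag{9}$$

In both reductions we take $\rho=M/(M-k)$. Regret is convex in $w$, so the worst case deletes exactly $k$ points and weights the others equally. We multiply all losses by $M-k$, which makes them sums over the retained points.

**Part 1.** Use the points $(a_i,0)$ and one special point $(\varepsilon a_0,1)$.

In a no-instance, (9) gives $\mathrm{OPT}\le\mathrm{Reg}(0)\le\varepsilon^2\kappa$.

In a yes-instance, consider any $\gamma$. A feasible subsystem together with the special point can be fit exactly. If $|\varepsilon a_0^\top\gamma|\le1/2$, then $\gamma$ has regret at least $1/4$ on this set. Otherwise (9), applied to the whole system, shows that its regret under $w=1$ is at least $\frac1M\big(\frac1{4\varepsilon^2\kappa}-1\big)$. For small $\varepsilon$ we conclude that $\mathrm{OPT}\ge1/4$.

The gap $1/(4\varepsilon^2\kappa)$ exceeds any prescribed polynomial in $M$ and $d$ for some $\varepsilon$ of polynomial bit length.

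**Part 2.** Add a coordinate, and write $\beta=(\gamma,t)$. Use the points $((a_i,0),0)$, then $B^2$ copies of $((0,1/B),0)$, and one special point $((\varepsilon a_0,1),1)$. Here $o(1)$ denotes terms that vanish as $k/B^2$ and $\varepsilon^2\kappa$ tend to zero. We take both below a sufficiently small constant. The loss on a retained set is

$$F_I(\gamma)+(1-o(1))\,t^2+(1-t-\varepsilon a_0^\top\gamma)^2,$$

where the last term is absent if the special point is deleted.

In a no-instance, (9) shows that the minimum loss is $1/2-o(1)$ whenever the special point is retained. For bounded $t$ it follows that

$$\mathrm{Reg}(0,t)\le\max\{t^2,\ 2(t-\tfrac12)^2\}+o(1).$$

Taking $t=1-1/\sqrt2$ gives $\mathrm{OPT}\le0.086$. By deleting the special point, we see that a $1.1$-approximate solution has $(1-o(1))t^2\le0.0946$. Hence $t<0.31$.

In a yes-instance, $\mathrm{OPT}\le\mathrm{Reg}(0,\frac12)\le\frac12$. So a $1.1$-approximate solution has regret at most $0.55$. Taking $w=1$ gives $F_{[m]}(\gamma)\le2$, and then $\varepsilon a_0^\top\gamma=o(1)$ by (9). If we delete $k$ equations and leave a feasible subsystem, the minimum loss is zero. Therefore $t^2+(1-t)^2\le0.55+o(1)$, which forces $t>0.34$.

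The last coordinate of any $1.1$-approximate solution thus decides the instance. ∎
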